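# How much can option data improve a volatility forecast? Sharp bounds under decaying impulse responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Zhou, Zhang and Cui (2019) report that option-implied volatility improves forecasts built from price data. We determine how large such an improvement can be under squared loss. Suppose that the spot variance is stationary and square integrable, with log-convex impulse responses. This covers reversible Markov models, multi-factor Heston models and rough models with completely monotone kernels. Then no forecast of next day's integrated variance, whatever information it uses, has a mean square error below $1/C_k$ times that of an explicit exponential average of past integrated variances over intervals of $1/k$ day, where $C_k=1+\sqrt{3/(4-k^{-2})}$. The constant cannot be lowered for any $k$, even if the average is replaced by the best nonlinear, model-specific forecast from the same data. It equals $2$ for daily data and $1+\sqrt3/2$ for the whole variance path. If the responses are only nonincreasing, we find the sharp constant for every $k\ge2$; it tends to $(3+\sqrt7)/2$. Finally, in a stationary Heston model with slow mean reversion and small volatility of volatility, the best GARCH-Itô-OI forecast has asymptotically $7/4$ times the optimal error, even when the option reveals the spot variance exactly.

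## 1. Introduction

A forecaster of volatility can draw on daily returns, intraday prices and option quotes. Returns and intraday prices measure past volatility. Option quotes can also reveal state variables that the price history leaves hidden. A basic question is how much this additional knowledge can be worth.

One line of work answers the question by building models. The HAR-RV model of Corsi (2009) and the GARCH-Itô model of Kim and Wang (2016) use price data only. Yuan et al. (2019) add implied volatility in their GARCH-Itô-OI and GARCH-Itô-IV models. They find gains at a 5-minute sampling interval. At finer intervals HAR-RV wins their Heston simulations, although their option input is the true variance. Song et al. (2021), Todorov and Zhang (2022), Yuan, Lu and Li (2025) and Fan, Wang and Ye (2026) propose other ways to use options. These studies measure the gains of particular methods.

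A second line of work compares feasible forecasts with the optimal one. The closest paper is Andersen, Bollerslev and Meddahi (2004), continued in Andersen, Bollerslev and Meddahi (2011); see also Sizova (2011). In the eigenfunction models of Meddahi (2001), they derive the errors of the optimal forecast and of regressions on past realized volatility, and find a modest difference in calibrated examples. Their moment formulas imply that, in those models, yesterday's integrated variance has exactly twice the optimal mean square error. The same symmetry underlies the nearest neighbor bound of Cover (1968), and we do not claim this identity as new. To our knowledge, the largest possible gap between the optimal forecast and the best history-based forecast has not been determined.

In this paper, we compute that gap over two nonparametric classes of stationary models. There are three results.

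1. We bound the error of every forecast from below by a fixed fraction of the error of a parameter-free exponential average. The fraction is explicit in the sampling interval, and no Markov or reversibility assumption is needed.
2. We construct models in which no measurable function of the historical data improves on that fraction. In the log-convex class, one implied variance of any prescribed maturity realizes the whole gain, up to an arbitrarily small loss. One case is left open: daily data in the larger class, where we only locate the constant in $[2+\sqrt3,4]$.
3. We prove a lower bound for the GARCH-Itô-OI forecast in the Heston model, uniformly over its parameters. With slow mean reversion and small volatility of volatility, the bound is sharp and equals $7/4$ times the optimal error.

The extremal examples are close to a random walk plus noise, for which Muth (1960) showed that exponential smoothing is optimal. The effect of time averaging on a random walk goes back to Working (1960). Pairing a robust predictor with a least favorable process is standard in minimax prediction (Franke, 1985). Our criterion differs from that literature in being relative to a forecaster with more information.

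Section 2 defines the models and forecasts. Section 3 relates the model classes to familiar ones. Section 4 states the sharp bounds, Section 5 treats the GARCH-Itô-OI forecast, and Section 6 concludes. Proofs are in the Appendix.

## 2. Volatility models and forecasts

### 2.1 Models with decaying impulse responses

Time is measured in days. The filtration $(\mathcal F_t)_{t\in\mathbb R}$ contains everything the market knows, including all option prices. The log price $X$ has spot variance $V_t=\sigma_t^2$, which is adapted, measurable and second-order stationary, with mean $\bar V$. For $s,t\ge0$ put
$$
\Gamma(s,t)=\operatorname{Cov}\big(E[V_s|\mathcal F_0],\,E[V_t|\mathcal F_0]\big).
$$
The autocovariance of $V$ is then $c(h)=\Gamma(0,h)$.

**Definition 1.** The model has *impulse responses* $(K_\theta)$ if, for some $\sigma$-finite measure $\pi$ and jointly measurable functions $K_\theta:(0,\infty)\to[0,\infty)$,
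$$
\Gamma(s,t)=\int\pi(d\theta)\int_0^\infty K_\theta(u+s)K_\theta(u+t)\,du,\qquad s,t\ge0. \tag{1}
$$
It belongs to the class $\mathcal D$ if every $K_\theta$ is nonincreasing. It belongs to $\mathcal L\subset\mathcal D$ if every $K_\theta$ is also positive and log-convex.

One can read $K_\theta(u)$ as the effect of a shock of type $\theta$ on the expected variance $u$ days later. In $\mathcal D$ this effect never builds up. In $\mathcal L$ its proportional rate of decay never increases. The number of shock types is unrestricted.

### 2.2 Forecasts based on historical data

The target is $Y=\int_0^1V_t\,dt$. A forecast $F$ is a square-integrable $\mathcal F_0$-measurable variable. Its error, and the smallest possible error, are
$$
R(F)=E(Y-F)^2,\qquad R^*=R\big(E[Y|\mathcal F_0]\big).
$$

For a positive integer $k$, let $\Delta=1/k$ and
$$
I_j=\int_{-(j+1)\Delta}^{-j\Delta}V_t\,dt.
$$
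Let $\mathcal G_k$ be generated by the $I_j$, $j\ge0$, and the returns over the same blocks. For $k=\infty$, let $\Delta=0$ and let $\mathcal G_\infty$ be generated by the whole past of $V$ and of the increments of $X$.

For $v>0$, put $q=(1-v\Delta)/(1+v\Delta)$ and define the exponential averages
$$
F_{k,v}=k(1-q)\sum_{j\ge0}q^jI_j,\qquad F_{\infty,v}=2v\int_0^\infty e^{-2vx}V_{-x}\,dx. \tag{2}
$$
Thus $F_{1,1}$ is yesterday's integrated variance, and $F_{2,2}$ is twice the integrated variance of the last half day.

## 3. Comparison with other models

**Proposition 1.** *(a) Let*
$$
V_t=\bar V+\sum_i\int_{-\infty}^tK_i(t-s)\,dM^i_s,\qquad K_i\ge0,
$$
*where the $M^i$ are orthogonal $(\mathcal F_t)$-martingales with $E(M^i_t-M^i_s)^2=\pi_i(t-s)$. Then the model has impulse responses $(K_i)$.*

*(b) Let $V_t$ be a square-integrable function of a stationary, ergodic, reversible $(\mathcal F_t)$-Markov process with a strongly continuous semigroup. Then the model is in $\mathcal L$, with exponential responses.*

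*(c) Let $U_t=\iint_{s\le t}K_\theta(t-s)\,\mathcal W(d\theta,ds)$, where $\mathcal W$ is an $(\mathcal F_t)$-Gaussian white noise of intensity $\pi(d\theta)\,ds$. Let $V_t=\psi(U_t)$ be square integrable. If the $K_\theta$ satisfy the condition of $\mathcal L$, or of $\mathcal D$, then the model is in that class.*

Part (a) places in $\mathcal L$ the stationary, finite-variance versions of the Heston model, the GARCH diffusion and jump models with linear drift, with any leverage. It also covers their orthogonal superpositions and Volterra models with completely monotone forward-variance kernels, such as rough Heston. Part (b) covers eigenfunction models with nonlinear drift. Part (c) covers lognormal models, including rough ones with kernel $u^{\alpha}e^{-\lambda u}$, $-1/2<\alpha\le0$.

Some restriction on the responses is necessary. If $\mathcal F_t$ is replaced by $\mathcal F_{t+1}$, every response is delayed by one day and $R^*=0$, while historical forecasts are unchanged. Our classes exclude such advance news, and they do not allow for hump-shaped responses or intraday seasonality. In particular, the GARCH-Itô process itself is not covered, since its law is periodic in time. GARCH-Itô *forecasts* are covered, like all other forecasts.

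## 4. Sharp bounds for the forecasting error

### 4.1 A lower bound for every forecast

Define
$$
v_k=\sqrt{\frac{3}{4-\Delta^2}},\qquad C_k=1+v_k,
$$
and, for $k\ge2$,
$$
\tilde v_k=\frac{1+\sqrt{7-3\Delta^2}}{2-\Delta^2},\qquad \tilde C_k=1+\tilde v_k .
$$

**Theorem 1.** *Let $F$ be any forecast.*

*(a) For every model in $\mathcal L$ and every $1\le k\le\infty$,*
$$
R(F)\ge R(F_{k,v_k})/C_k .
$$

*(b) For every model in $\mathcal D$ and every $2\le k\le\infty$,*
$$
R(F)\ge R(F_{k,\tilde v_k})/\tilde C_k .
$$
*Moreover, $R(F)\ge R(F_{1,1})/4$.*

The right-hand sides involve no model parameters and no option prices.

### 4.2 Optimality of the constants

For a maturity $H>0$, let
$$
O=\frac1H\,E\Big[\int_0^HV_t\,dt\,\Big|\,\mathcal F_0\Big].
$$
This is the VIX-type implied variance when variance risk carries no premium.

**Theorem 2.** *Fix $1\le k\le\infty$ and $\varepsilon>0$. The models below have $1/2\le V\le3/2$, $R^*>0$ and $dX_t=\sqrt{V_t}\,dB_t$, with $B$ a Brownian motion independent of $V$.*

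*(a) For every $H>0$ there is a model in $\mathcal L$ in which every $\mathcal G_k$-measurable forecast satisfies*
$$
R(F)\ge(C_k-\varepsilon)R^*,
$$
*while an affine function of $O$ has error at most $(1+\varepsilon)R^*$.*

*(b) If $k\ge2$, there is a model in $\mathcal D$ in which every $\mathcal G_k$-measurable forecast satisfies*
$$
R(F)\ge(\tilde C_k-\varepsilon)R^*.
$$
*If $k=1$, the same holds with $2+\sqrt3$ in place of $\tilde C_k$.*

Table 1 combines the two theorems. Its columns include the three low-frequency intervals examined by Yuan et al. (2019).

**Table 1.** The supremum over the class of $\inf\{R(F):F\text{ is }\mathcal G_k\text{-measurable}\}/R^*$.

| Class | 1 day | 1/2 day | 1/4 day | Whole path |
|---|---|---|---|---|
| $\mathcal L$ | $2$ | $1.894$ | $1.873$ | $1+\sqrt3/2\approx1.866$ |
| $\mathcal D$ | in $[2+\sqrt3,\,4]$ | $3$ | $2.863$ | $(3+\sqrt7)/2\approx2.823$ |

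In $\mathcal L$, options can therefore remove at most 50% of the error of the best forecast from daily data. They can remove at most 46.5% of the error of the best forecast from the whole variance path.

Both classes are invariant under a change of time unit, so $k$ can also be read as the forecast horizon in days when the data are daily. For a 22-day horizon, the minimax forecast in $\mathcal L$ has daily decay factor $q\approx0.924$.

### 4.3 Realized volatility

In practice both the predictors and the target are measured with error.

**Corollary 1.** *Let $k<\infty$, and replace each $I_j$, $j\in\mathbb Z$, by $I_j+\epsilon_j$, both in (2) and in $Y=\sum_{j=-k}^{-1}I_j$. Suppose that the $\epsilon_j$ are martingale differences over their blocks, have a common finite variance and are uncorrelated with $V$. Then Theorem 1 holds with the same constants.*

These conditions hold for realized variance on any regular intraday grid when $dX=\sqrt V\,dB$ with $B$ independent of $V$.

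## 5. Performance of the GARCH-Itô-OI forecast under the Heston model

Consider the stationary Heston model
$$
dX_t=\sqrt{V_t}\,dB_t,\qquad dV_t=\lambda(\bar V-V_t)\,dt+\zeta\sqrt{V_t}\,dB'_t,
$$
with $\lambda,\zeta,\bar V>0$ and correlation $\rho\in(-1,1)$. Let the option input be $O_n=a_0+a_1V_n$ with $a_1>0$. It reveals the state exactly, so an affine function of $O_0$ attains $R^*$.

Write $Z_n=X_n-X_{n-1}$. Iterating the GARCH-Itô-OI recursion of Yuan et al. (2019) gives the forecast
$$
h=c_0+\sum_{j\ge0}\gamma^j\big(\beta^gZ_{-j}^2+\eta^gO_{-j}+\xi^gO_{-j-1}\big). \tag{3}
$$
Their option coefficients can be written as
$$
\eta^g=\alpha\int_0^1(1-t)e^{\beta t}dt,\qquad \xi^g=\alpha\int_0^1te^{\beta t}dt,
$$
with $\alpha,\beta>0$. Hence $\xi^g\ge\eta^g$: yesterday's quote always receives at least as much weight as today's.

We allow all fixed coefficients with
$$
c_0\in\mathbb R,\qquad 0\le\gamma<1,\qquad \beta^g\ge0,\qquad 0\le\eta^g\le\xi^g. \tag{4}
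$$
The case $\eta^g=\xi^g=0$ contains the GARCH-Itô and GARCH-Itô-IV forecasts. Put
$$
\phi=e^{-\lambda},\qquad \chi=\frac{1-\phi}{\lambda},\qquad s^2=\zeta^2\bar V\,\frac{1-\phi^2}{2\lambda},\qquad \delta=\frac{\rho^2\zeta^2}{\sqrt2\,(1-\rho^2)\,s}.
$$

**Theorem 3.** *(a) Every forecast (3) satisfying (4) has*
$$
R(h)\ge R^*+\frac{s^2\chi^2\phi^2}{(1+3\phi^2)(1+\delta)^2}.
$$

*(b) Fix $\rho$, and let $\lambda\to0$ and $\zeta^2/\bar V\to0$. Then*
$$
\inf_h\frac{R(h)}{R^*}\to\frac74,\qquad \frac{R(F_{1,\sqrt3})}{R^*}\to1+\frac{\sqrt3}2,\qquad \frac{R(F_{2,2})}{R^*}\to\frac32 .
$$

In this regime, GARCH-Itô-OI with a perfect option input improves on a linear forecast from daily integrated variances by less than 6.3%. It loses to $F_{2,2}$, which uses no options. This gives a structural reason why its advantage disappears once realized volatility is measured accurately. The theorem does not by itself imply the finite-sample ranking found by Yuan et al. (2019).

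## 6. Conclusion

For stationary volatility with decaying impulse responses, the value of option data under squared loss is bounded by a universal factor. We have computed this factor at every sampling interval for log-convex responses, and at every intraday interval $1/k$ for nonincreasing responses. In each of these cases a parameter-free exponential average attains the bound. In a persistent Heston model with small volatility of volatility, the error of the best GARCH-Itô-OI forecast can be reduced by a factor of $7/4$ and no more.

Two questions remain. One is the exact constant for daily data in $\mathcal D$. The other is the corresponding bound for hump-shaped responses or seasonal volatility.

## Appendix

Throughout, $\|\cdot\|$ is the $L^2$ norm, and responses are extended by zero to negative arguments.

### A.1 Proof of Proposition 1

(a) We have $E[V_s|\mathcal F_0]=\bar V+\sum_i\int_{-\infty}^0K_i(s-u)\,dM^i_u$. The Itô isometry gives (1).

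(b) The semigroup is self-adjoint. By the spectral theorem and ergodicity,
$$
\Gamma(s,t)=\int_{(0,\infty)}e^{-\lambda(s+t)}\pi(d\lambda)
$$
for a finite measure $\pi$. Take $K_\lambda(u)=\sqrt{2\lambda}\,e^{-\lambda u}$.

(c) Let $U'$ be a copy of $U$ that is conditionally independent of $U$ given the noise up to time $0$. The pair $(U_s,U'_t)$ is Gaussian, with covariance $\Gamma_U(s,t)$ given by (1). Mehler's formula yields
$$
\Gamma(s,t)=\operatorname{Cov}\big(\psi(U_s),\psi(U'_t)\big)=\sum_{n\ge1}b_n\Gamma_U(s,t)^n,\qquad b_n\ge0 .
$$
Functions of the form (1) are closed under positive combinations. They are also closed under products. Indeed, splitting the double integral along its diagonal represents the product for responses $K_1,K_2$ by the responses
$$
K_1(u)K_2(u+x)\quad\text{and}\quad K_1(u+x)K_2(u),\qquad x>0.
$$
Monotonicity and log-convexity are preserved. ∎

### A.2 Preliminary identities

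By (1), for $s,t\ge0$,
$$
c(|s-t|)-\Gamma(s,t)=\int\pi(d\theta)\int_0^{s\wedge t}K_\theta(s-x)K_\theta(t-x)\,dx .
$$
Integrating over $[0,1]^2$ gives
$$
R^*=\int_0^1\!\!\int_0^1\big[c(|s-t|)-\Gamma(s,t)\big]\,ds\,dt=\int\pi(d\theta)\int_0^1\Big(\int_0^tK_\theta\Big)^2dt. \tag{A.1}
$$

Fix $k$ and $v$. Let $W$ be the linear interpolation of the values $W(j\Delta)=q^j$, or $W(x)=e^{-2vx}$ if $k=\infty$. With $w=-W'$, we have $F_{k,v}=\int_0^\infty w(x)V_{-x}\,dx$. Summing geometric series gives
$$
\int_0^\infty W=\frac1{2v},\qquad \|W\|^2=\frac1{4v}+\frac{v\Delta^2}{12},\qquad \int_0^\infty w(x)w(x+h)\,dx=vW(h). \tag{A.2}
$$
For the last identity with $k<\infty$, note that both sides are piecewise linear in $h\ge0$ and equal $vq^j$ at $h=j\Delta$.

Define
$$
G(t)=\begin{cases}0,&t<0,\\ t,&0\le t\le1,\\ W(t-1),&t>1,\end{cases}\qquad g=G',\qquad A(h)=\int G(t)G(t+h)\,dt .
$$
Then $Y-F_{k,v}=\int g(t)V_{1-t}\,dt$ and $\int g=0$. Therefore
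$$
R(F_{k,v})=\iint g(s)g(t)\,c(|s-t|)\,ds\,dt=\int\|g*K_\theta\|^2\,\pi(d\theta). \tag{A.3}
$$

The function $A$ is even and twice continuously differentiable. By (A.2), for $h\ge0$,
$$
\Phi(h):=-A''(h)=\int g(t)g(t+h)\,dt=(1+v)W(h)-G(h). \tag{A.4}
$$
Also $A(0)=\frac13+\|W\|^2$. The definitions of $v_k$ and $\tilde v_k$ give
$$
A(0)=C_k/3\quad\text{if }v=v_k,\qquad A(0)=\tilde C_k/6\quad\text{if }v=\tilde v_k. \tag{A.5}
$$
For these values of $v$ we have $q\ge0$, so $W$ is nonnegative, nonincreasing and convex.

### A.3 Proof of Theorem 1(a)

Since $R(F)\ge R^*$, it suffices to bound $R^*$.

Log-convexity gives $K(u+s)K(u+t)\le K(u)K(u+s+t)$, so $\Gamma(s,t)\le c(s+t)$. By (A.1),
$$
R^*\ge\int_0^1\!\!\int_0^1\big[c(|s-t|)-c(s+t)\big]\,ds\,dt=\tfrac12R(F_{1,1}). \tag{A.6}
$$
This proves the case $k=1$. Now let $k\ge2$, $v=v_k$ and $C=C_k<2$.

The function $c$ is continuous, convex and nonincreasing on $[0,\infty)$, and it tends to zero. It therefore has Pólya's representation
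$$
c(h)=\int(L-h)_+\,\nu(dL)
$$
for a positive measure $\nu$. The function $(L-|h|)_+$ is the autocorrelation of $1_{(0,L)}$, and $g*1_{(0,L)}=G-G(\cdot-L)$. Hence (A.3) becomes
$$
R(F_{k,v})=2\int\big[A(0)-A(L)\big]\,\nu(dL).
$$

Let $A_1$ denote the function $A$ for $k=v=1$. Then $A_1(0)=2/3$, $A_1''(h)=3h-2$ on $[0,1]$, and $A_1(1+y)=(1-y)_+^3/6$ for $y\ge0$. Put
$$
D=A-\tfrac C2A_1 .
$$
By (A.5), $D(0)=0$. If $D\ge0$, then $R(F_{k,v})\le\frac C2R(F_{1,1})$, and (A.6) finishes the proof. We check $D\ge0$ on two ranges.

*The range $h\ge1$.* Since $\Delta\le1/2$, we have $v\le\sqrt{4/5}<11/12\le1-\Delta^2/3$. For finite $k$ this gives $v\Delta\le\tanh\Delta$, that is, $q\ge e^{-2\Delta}$. By convexity of the exponential, $W(x)\ge e^{-2x}$. The last inequality also holds for $k=\infty$. So, for $y\ge0$,
$$
A(1+y)=\int_0^\infty G(t)W(t+y)\,dt\ge e^{-2y}\Big(\int_0^1te^{-2t}dt+\int_1^\infty e^{2-4t}dt\Big)=e^{-2y}\,\frac{1-2e^{-2}}4 .
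$$
Since $(1-2e^{-2})/4>1/6$, this is at least $(1-y)_+^3/6$. Thus $D(1+y)\ge0$.

*The range $0<h\le1$.* By (A.4),
$$
D''(h)=C\big(1-W(h)\big)-\big(\tfrac32C-1\big)h .
$$
This function is concave and vanishes at $0$, so $D''(h)/h$ is nonincreasing. As $D(0)=D'(0)=0$,
$$
\frac{D(h)}{h^3}=\int_0^1(1-x)\,\frac{D''(xh)}{h}\,dx
$$
is nonincreasing too. Hence $D(h)\ge h^3D(1)\ge0$. ∎

### A.4 Proof of Theorem 1(b)

For $k\ge2$, take $v=\tilde v_k\in[1.82,2]$ and $C=1+v$. For $k=1$, take $v=1$ and $C=4$. In both cases $A(0)=C/6$.

A nonincreasing square-integrable response can be written almost everywhere as $K=\int1_{(0,L)}\,\mu(dL)$ with $\mu\ge0$. Then
$$
\|g*K\|^2=\iint J(a,b)\,\mu(da)\mu(db),\qquad \int_0^1\Big(\int_0^tK\Big)^2dt=\iint Q(a,b)\,\mu(da)\mu(db),
$$
where
$$
J(a,b)=A(0)-A(a)-A(b)+A(b-a),\qquad Q(a,b)=\int_0^1(t\wedge a)(t\wedge b)\,dt .
$$
Fubini's theorem applies because $|g|*K\in L^2$. By (A.1) and (A.3), it suffices to prove
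$$
J(a,b)\le C\,Q(a,b),\qquad 0<a\le b. \tag{A.7}
$$

By (A.4), $\Phi$ is convex and decreasing on $[0,1]$. It is nonpositive on $[1,\infty)$, because there $W(h)\le e^{-2v}W(h-1)$ and $1+v\le e^{2v}$. Hence
$$
S(h):=-A'(h)=\int_0^h\Phi
$$
first increases and then decreases to zero. It follows that $S\ge0$, that $S$ attains its maximum in $[0,1]$, and that $\int_0^\infty S=C/6$. Moreover,
$$
J(a,b)=\int_0^aS+\int_{b-a}^bS. \tag{A.8}
$$

*Case 1: $a\ge1$.* Here $Q=1/3$, and (A.8) gives $J\le C/3$.

*Case 2: $a\le1\le b$.* Here $Q=a/2-a^3/6$.

If $k=1$, then $S(h)=2h-\frac32h^2$ on $[0,1]$ and $\max S=2/3$. So $J\le a^2-a^3/2+2a/3\le4Q$.

Let $k\ge2$. By convexity of $W$, the function $W(x)-(1-vx)_+$ is first nonpositive and then nonnegative. By (A.2), its integral over $[0,\infty)$ is zero. So its partial integrals are nonpositive, and on $[0,1]$
$$
S(h)\le\bar S(h):=C\int_0^h(1-vx)_+\,dx-\frac{h^2}2 .
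$$
Consequently,
$$
\max S\le\frac{C^2}{2(v^2+v+1)}\le\frac C4,
$$
where the last step uses $v^2\ge v+1$. The second integral in (A.8) is thus at most $C\min(a/4,1/6)$. It remains to show that
$$
\Psi(a):=\frac a2-\frac{a^3}6-\frac1C\int_0^a\bar S\ \ge\ \min\Big(\frac a4,\frac16\Big),\qquad 0\le a\le1 .
$$

We have $\Psi(0)=0$ and $\Psi''(a)=-a(1-1/C)-(1-va)_+\le0$. By concavity it is enough to check that $\Psi(2/3)\ge1/6$ and $\Psi(1)\ge1/6$. For $a\ge1/v$,
$$
\Psi(a)=\frac a2-\frac{a^3}6\Big(1-\frac1C\Big)-\frac a{2v}+\frac1{6v^2}.
$$
Since $C\le3$ and $v\ge1.82$,
$$
\Psi(2/3)\ge\frac13-\frac8{243}-\frac1{3v}+\frac1{6v^2}>0.167>\frac16
$$
and
$$
\Psi(1)-\frac16=\frac{v^3-v^2-2v+1}{6v^2(1+v)}>0 .
$$

*Case 3: $b\le1$.* Here
$$
(CQ-J)(a,b)=\int_0^a\!\!\int_0^b\big[C-\Phi(|x-y|)-C\max(x,y)\big]\,dy\,dx .
$$
The function $C-\Phi$ is concave on $[0,1]$ and nonnegative at $0$. So $C-\Phi(bz)\ge b\,(C-\Phi(z))$ for $z\in[0,1]$. Rescaling both variables by $b$ and using Case 2 gives
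$$
(CQ-J)(a,b)\ge b^3\,(CQ-J)(a/b,1)\ge0 .
$$
This proves (A.7). ∎

### A.5 Proof of Theorem 2

For part (a), take $p=1$ and $v=v_k$. For part (b), take $p=2$, with $v=\tilde v_k$ if $k\ge2$ and with $v$ slightly below $\sqrt3$ if $k=1$. Set
$$
r=\frac p{4v^2}-\frac{p\Delta^2}{12}>0,\qquad P=\frac p{2v},\qquad e_*=\frac p3+r+P .
$$
By (A.2), $e_*=(1+v)r+pA(0)$. By (A.5), the ratio $e_*/(\frac13+r)$ equals $C_k$ in part (a) and $\tilde C_k$ in part (b) with $k\ge2$. For $p=2$ and $k=1$, it tends to $2+\sqrt3$ as $v\uparrow\sqrt3$.

**Step 1: a Gaussian model.** For small $\lambda>0$, let $U=U^1+U^2$ be the sum of two independent Gaussian moving averages.

- The fast factor $U^2$ has the response $\sqrt r\,\lambda^{-1}e^{-u/\lambda}$.
- If $p=1$, the slow factor $U^1$ has the response $e^{-\lambda u}$.
- If $p=2$, the slow factor has the responses $K_L=1_{(0,L)}$ with $\pi(dL)=\lambda e^{-\lambda L}dL$. This is a Gaussian version of the trawl construction of Barndorff-Nielsen et al. (2014), with the lifetime of each shock known when it arrives.

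The filtration is generated by the driving noises and the increments of an independent Brownian motion $B$. In both cases $U^1$ has covariance $\frac p{2\lambda}e^{-\lambda|h|}$. In its own filtration it is therefore an Ornstein–Uhlenbeck process with diffusion coefficient $\sqrt p$.

Let $Y_U=\int_0^1U_t\,dt$. By (A.1), the optimal error $R_U^*$ for $Y_U$ satisfies
$$
R_U^*\to\tfrac13+r\qquad\text{as }\lambda\to0. \tag{A.9}
$$

**Step 2: the error of historical forecasts.** Fix an integer $N$. Let $\mathcal H$ be generated by $(U^1_t,U^2_t)_{t\le-N}$ and the block integrals of $U$ in $[-N,0]$. If $k=\infty$, use the path of $U$ on $[-N,0]$ in place of the block integrals. The conditional law of $Y_U$ given $\mathcal H$ is Gaussian, with a nonrandom variance $e_{\lambda,N}$. We claim that
$$
\liminf_{\lambda\to0}e_{\lambda,N}\ge\frac p3+r+\frac{P}{1+4P/(pN)}. \tag{A.10}
$$

The conditional mean is an $L^2$ limit of variables $\int_0^Nw(x)U_{-x}\,dx+\Xi$. Here $w$ is bounded, and constant on blocks if $k<\infty$, and $\Xi$ depends only on the factors before time $-N$. Given such a $w$, let $g_\lambda$ equal $0$ for $t<0$, $1$ on $(0,1)$ and $-w(t-1)$ on $(1,N+1)$. Define
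$$
a_\lambda(t)=\int_0^tg_\lambda(x)e^{-\lambda(t-x)}dx,\qquad b_\lambda(t)=\frac1\lambda\int_0^tg_\lambda(x)e^{-(t-x)/\lambda}dx .
$$
The Ornstein–Uhlenbeck innovations after time $-N$ contribute $p\|a_\lambda\|^2+r\|b_\lambda\|^2$ to the error, with norms in $L^2(0,N+1)$. Choose $w$ so that this quantity is at most $e_{\lambda,N}+\lambda$.

We may assume that the lower limit in (A.10) is finite. Along a sequence attaining it, pass to weak $L^2$ limits $a$ and $b$. As distributions on $(-\infty,N+1)$,
$$
a_\lambda'+\lambda a_\lambda=g_\lambda=b_\lambda+\lambda b_\lambda' .
$$
Hence $g_\lambda\to a'=b$. So $a$ is absolutely continuous, $a(t)=t$ on $[0,1]$, and $a$ is affine on every block if $k<\infty$. Weak lower semicontinuity of the norm gives
$$
\liminf_{\lambda\to0} e_{\lambda,N}\ge\frac p3+r+\mathcal J,\qquad \mathcal J=\int_1^{N+1}\big(pa^2+ra'^2\big).
$$

For $k<\infty$, a block on which $a$ goes from $x$ to $y$ contributes
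$$
\frac{p\Delta}4(x+y)^2+\frac{p}{4v^2\Delta}(x-y)^2\ \ge\ P\,(x^2-y^2).
$$
Summing over the blocks up to any block endpoint $t$ gives $\mathcal J\ge P(1-a(t)^2)$. Each block also contributes at least $p\Delta y^2/4$. So some endpoint has $a(t)^2\le4\mathcal J/(pN)$.

For $k=\infty$, we have $pa^2+ra'^2\ge-P(a^2)'$, and the same two conclusions hold with $t$ ranging over $[1,N+1]$. In both cases $\mathcal J\ge P\big(1-4\mathcal J/(pN)\big)$, which proves (A.10).

**Step 3: a positive variance process.** Let $\psi_M(x)=\max(-M,\min(x,M))$ and
$$
V_t=1+\frac{\psi_M(U_t)}{2M}.
$$
By Proposition 1(c), this model is in $\mathcal L$ if $p=1$ and in $\mathcal D$ if $p=2$. Fix $\lambda$ and $N$, and let $M\to\infty$. Then $2M(Y-1)\to Y_U$ in $L^2$, and so $4M^2R^*\to R_U^*$.

Given $V$, the block returns are independent $N(0,I_j)$ variables. They add no information about $Y$ to the $I_j$. Likewise, the past of $B$ adds none to the past of $V$. We may therefore assume that $F$ is a function of the $I_j$, or of the past of $V$ if $k=\infty$.

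On the event $\Omega_M=\{\sup_{[-N,0]}|U|\le M\}$, the variable $2M(F-1)$ agrees with an $\mathcal H$-measurable variable. A Gaussian law gives the largest mass to an interval of given length when the interval is centered at its mean. Thus, for every $T>0$ and a standard normal $\mathcal N$,
$$
E\big(Y_U-2M(F-1)\big)^2\ge E\min\big(e_{\lambda,N}\mathcal N^2,T\big)-T\Pr(\Omega_M^c),
$$
uniformly in $F$. Letting $M\to\infty$ and then $T\to\infty$ gives
$$
\liminf_{M\to\infty}\ \inf_F\frac{R(F)}{R^*}\ge\frac{e_{\lambda,N}}{R^*_U}.
$$
Choose $N$ large, then $\lambda$ small, then $M$ large. By (A.9) and (A.10), this proves the lower bounds in (a) and (b).

**Step 4: the option.** Let $p=1$ and $\ell(x)=(1-e^{-x})/x$. As $M\to\infty$, the variable $2M(O-1)$ converges in $L^2$ to
$$
O_U=\ell(\lambda H)U^1_0+\ell(H/\lambda)U^2_0 .
$$
Also $E[Y_U|\mathcal F_0]=\ell(\lambda)U_0^1+\ell(1/\lambda)U_0^2$. Its difference from $\{\ell(\lambda)/\ell(\lambda H)\}\,O_U$ is $U^2_0$ times a coefficient of order at most $\lambda$. Since $\operatorname{Var}U_0^2=r/(2\lambda)$, the variance of this difference tends to zero with $\lambda$. Taking $\lambda$ small and then $M$ large completes part (a). ∎

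### A.6 Proof of Corollary 1

Let $s_\epsilon^2$ be the variance of $\epsilon_j$. The optimal forecast is unchanged, and $R^*$ increases by $ks_\epsilon^2$. The error of $F_{k,v}$ increases by
$$
s_\epsilon^2\Big(k+k^2(1-q)^2\sum_{j\ge0}q^{2j}\Big)=(1+v)\,ks_\epsilon^2 .
$$
In each case of Theorem 1, $1+v$ is at most the stated constant. ∎

### A.7 Proof of Theorem 3

Here $I_j$ refers to daily blocks.

(a) The innovations $m_j=V_{-j}-E[V_{-j}|\mathcal F_{-j-1}]$ are orthogonal, with variance $s^2$. Moreover,
$$
V_{-j}-\bar V=\sum_{i\ge j}\phi^{i-j}m_i,\qquad E[Y|\mathcal F_0]=\bar V+\chi\sum_{i\ge0}\phi^im_i .
$$
Let $\Pi$ be the orthogonal projection on the closed span of the $m_i$, $i\ge0$. Put $\mathcal E=\|h-E[Y|\mathcal F_0]\|$, so that $R(h)=R^*+\mathcal E^2$.

By Itô's formula,
$$
Z_{-j}^2=I_j+N_j,\qquad N_j=2\int_{-j-1}^{-j}(X_t-X_{-j-1})\,dX_t .
$$
Write $h=h^0+h^1$, where $h^1=\beta^g\sum_j\gamma^jN_j$.

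*The term $h^0$.* The coefficient of $I_j$ on $m_i$ is zero for $i<j$ and $\chi\phi^{i-j-1}$ for $i>j$. For $i=j$ it is
$$
\frac{\zeta^2\bar V}{s^2}\int_0^1e^{-\lambda u}\,\frac{1-e^{-\lambda u}}\lambda\,du=\frac\chi{1+\phi}.
$$
Hence
$$
\Pi I_j=\frac{\chi}{1+\phi}\,\big(V_{-j}+V_{-j-1}-2\bar V\big).
$$
By (4), it follows that $\Pi h^0=\sum_jd_j(V_{-j}-\bar V)$ with all $d_j\ge0$ and $d_1\ge d_0$. The coefficient of $h^0$ on $m_0$ is therefore $d_0$, and its coefficient on $m_i$ is at least $2d_0\phi^i$ for $i\ge1$. Thus
$$
\frac{\|\Pi(h^0-E[Y|\mathcal F_0])\|^2}{s^2}\ge(\chi-d_0)^2+\frac{\phi^2}{1-\phi^2}(2d_0-\chi)_+^2\ge\frac{\chi^2\phi^2}{1+3\phi^2}. \tag{A.11}
$$
The last step is the Cauchy–Schwarz inequality applied to $\chi\le2(\chi-d_0)+(2d_0-\chi)_+$.

*The term $h^1$.* Put $\tau=\beta^g/\sqrt{1-\gamma^2}$. For $t\in[0,1]$,
$$
E[(X_t-X_0)V_t]=\rho\zeta\bar V\,\frac{1-e^{-\lambda t}}\lambda .
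$$
The Itô isometry then gives $|\operatorname{Cov}(N_j,m_j)|\le\rho^2\zeta^2\bar V$, and $\operatorname{Cov}(N_j,m_i)=0$ for $i\ne j$. So
$$
\|\Pi h^1\|\le\tau\rho^2\zeta^2\bar V/s. \tag{A.12}
$$

Write $B=\rho B'+\sqrt{1-\rho^2}\,B^\perp$, and let $N_j^\perp$ be the part of $N_j$ that is integrated against $B^\perp$. The $N^\perp_j$ are orthogonal to each other. They are also orthogonal to all remaining terms of $h-E[Y|\mathcal F_0]$, which are constants or integrals against $B'$. Conditioning on $(V,B')$ and using $c\ge0$ gives
$$
E[(X_t-X_0)^2V_t]\ge(1-\rho^2)\,E\Big[V_t\int_0^tV_u\,du\Big]\ge(1-\rho^2)\bar V^2t .
$$
Hence $E(N_j^\perp)^2\ge2(1-\rho^2)^2\bar V^2$, and so $\mathcal E\ge\sqrt2\,(1-\rho^2)\bar V\tau$. With (A.12), this yields $\|\Pi h^1\|\le\delta\mathcal E$. The triangle inequality and (A.11) now give
$$
(1+\delta)\,\mathcal E\ge\frac{s\chi\phi}{\sqrt{1+3\phi^2}},
$$
which is (a).

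(b) In the stated limit, $\phi\to1$, $\chi\to1$, $\delta\to0$ and $s^2\sim\zeta^2\bar V$. By (A.1), $R^*\sim\zeta^2\bar V/3$. Part (a) therefore gives the lower limit $1+\frac34=\frac74$.

For the matching upper bound, take $\gamma=\beta^g=0$ and $a_1\eta^g=a_1\xi^g=\chi\phi/(1+\phi)$, and choose $c_0$ so that $Eh=\bar V$. Then
$$
h-E[Y|\mathcal F_0]=-\frac{\chi\,m_0}{1+\phi},
$$
so $R(h)/R^*\to7/4$.

Finally, with $K(u)=e^{-\lambda u}$ we have $g*K=G-\lambda\,G*K$. Young's inequality gives $\|\lambda\,G*K\|\le\|G\|_{L^1}\sqrt{\lambda/2}\to0$. By (A.3),
$$
\frac{R(F_{k,v})}{R^*}\to3A(0)=1+\frac3{4v}+\frac{v\Delta^2}4 .
$$
This equals $1+\sqrt3/2$ for $(k,v)=(1,\sqrt3)$ and $3/2$ for $(k,v)=(2,2)$. ∎

## References

Andersen, T.G., Bollerslev, T., Meddahi, N., 2004. Analytical evaluation of volatility forecasts. *International Economic Review* 45, 1079–1110.

Andersen, T.G., Bollerslev, T., Meddahi, N., 2011. Realized volatility forecasting and market microstructure noise. *Journal of Econometrics* 160, 220–234.

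Barndorff-Nielsen, O.E., Lunde, A., Shephard, N., Veraart, A.E.D., 2014. Integer-valued trawl processes: a class of stationary infinitely divisible processes. *Scandinavian Journal of Statistics* 41, 693–724.

Corsi, F., 2009. A simple approximate long-memory model of realized volatility. *Journal of Financial Econometrics* 7, 174–196.

Cover, T.M., 1968. Estimation by the nearest neighbor rule. *IEEE Transactions on Information Theory* 14, 50–55.

Fan, Z., Wang, M.M., Ye, Y., 2026. On options-driven realized volatility forecasting: information gains via rough volatility model. arXiv:2604.02743.

Franke, J., 1985. Minimax-robust prediction of discrete time series. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 68, 337–364.

Kim, D., Wang, Y., 2016. Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. *Journal of Econometrics* 194, 220–230.

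Meddahi, N., 2001. An eigenfunction approach for volatility modeling. CIRANO working paper.

Muth, J.F., 1960. Optimal properties of exponentially weighted forecasts. *Journal of the American Statistical Association* 55, 299–306.

Sizova, N., 2011. Integrated variance forecasting: model based vs. reduced form. *Journal of Econometrics* 162, 294–311.

Song, X., Kim, D., Yuan, H., Cui, X., Lu, Z., Zhou, Y., Wang, Y., 2021. Volatility analysis with realized GARCH-Itô models. *Journal of Econometrics* 222, 393–410.

Todorov, V., Zhang, Y., 2022. Information gains from using short-dated options for measuring and forecasting volatility. *Journal of Applied Econometrics* 37, 368–391.

Working, H., 1960. Note on the correlation of first differences of averages in a random chain. *Econometrica* 28, 916–918.

Yuan, H., Lu, K., Li, G., 2025. Volatility analysis with high-frequency and low-frequency historical data, and options-implied information. *Statistica Sinica* 35, 2305–2323.

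Yuan, H., Zhou, Y., Zhang, Z., Cui, X., 2019. Forecasting security's volatility using low-frequency historical data, high-frequency historical data and option-implied volatility. arXiv:1907.02666.
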